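# Minimax Regret for Adversarial MDPs with Delayed Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

When experience is collected remotely, an episode reaches the learner late and as a whole: its states are delayed along with its costs. We determine the minimax regret under such delays for episodic Markov decision processes (MDPs) with unknown transitions, adversarial costs and bandit feedback. With $S$ states, $A$ actions, horizon $H$, $K$ episodes and total delay $D$, it is $\widetilde\Theta(H^{3/2}\sqrt{SAK+D})$. With a constant delay $d$, it is $\widetilde\Theta(H^{3/2}\sqrt{SAK}+H\sqrt{dK}+H^2d)$. Both rates are capped at $HK$ and hold once $K$ exceeds a polynomial in $H,S,A$. So the delay term $H\sqrt D$ sought in earlier work is unattainable, yet the price of delay does not grow with $S$ or $A$. We attain the first rate by policy optimization, which was not known to be minimax optimal even without delays.

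## 1 Introduction

A learner that trains on the episodes of remote actors must choose new policies while older episodes are still in transit. Until an episode arrives, the learner knows neither what it cost nor where it went. Delay therefore slows down exploration as well as the tracking of costs.

Lancewicki et al. [2] formalized this as *delayed trajectory feedback*, and gave the lower bound $\Omega(H^{3/2}\sqrt{SAK}+H\sqrt D)$. Jin et al. [1] obtained the first regret of order $\sqrt{K+D}$ under bandit feedback. Their main algorithm handles delayed trajectories, but pays an extra $H^3S^2A\,d_{\max}$, where $d_{\max}$ is the largest delay. Removing that term raises their delay cost to $H^2S\sqrt{AD}$. They asked whether $H\sqrt D$ can be reached, and whether policy optimization can be near-optimal.

Later work reached $H\sqrt D$ while keeping a term linear in $d_{\max}$ [3], and gave policy optimization methods with delay cost $H^3\sqrt D$ [4, 5]. The non-delayed problem was recently settled by optimizing over occupancy measures [6, 7]. Two questions remained. The price of delayed trajectories was unknown, and Kulkarni et al. [5] leave that model to future work. Also, no policy optimization method had the optimal dependence on $H$, even with full information and no delay [6, Section 2].

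We answer both questions; see Table 1.

**Table 1.** Regret with unknown transitions and bandit feedback, omitting logarithms and terms that depend only on $H,S,A$. Here $S$ counts the states per step, and PO stands for policy optimization. Our results are in bold.

| Result | Regret | Delays | PO |
|---|---|---|---|
| [1] | $H^2S\sqrt{AK}+(HSA)^{1/4}H\sqrt D+H^3S^2A\,d_{\max}$ | arbitrary | no |
| [3] | $H^2S\sqrt{AK}+H\sqrt D+\mathrm{poly}(H,S,A)\,d_{\max}$ | arbitrary | no |
| [5] | $H^3\sqrt{SAK}+H^3\sqrt D$ | costs only | yes |
| [6, 7] | $H^{3/2}\sqrt{SAK}$ | none | no |
| **Theorem 4.1** | $H^{3/2}\sqrt{SAK}+H^{3/2}\sqrt D$ | arbitrary | yes |
| **Theorem 5.1** | $H^{3/2}\sqrt{SAK}+H\sqrt{dK}+H^2d$ | at most $d$ | no |
| **Lower bound, Theorem 3.1** | $H^{3/2}\sqrt D$ and $H^2d$, respectively | | |

Section 3 is a warm-up, which shows by a combination lock that delayed trajectories cost $H^{3/2}\sqrt D$. Section 4 presents our main algorithm, Delayed UPO (Unnormalized Policy Optimization). It acts without a transition model, and its unnormalized weights take the place of exploration bonuses. Section 5 adds a correction that makes it optimal for every constant delay. Full proofs of the upper bounds are in the appendices.

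### 1.1 Additional Related Work

**Delays and batches in RL.** It is known that exploration needs about $H$ rounds of interaction [11, 12, 13], and Theorem 3.1 carries that argument over to delays. For fixed costs and random delays, Yang et al. [14] reduce delayed learning to batched learning. Our main contribution is the matching upper bounds for adversarial costs.

**Delays in online learning.** We use the skipping technique of [15] and the interleaved copies of [16]. The separation of the drift into a mean and a martingale follows [3].

**Regret minimization in RL.** Standard policy optimization normalizes at each state and explores through bonuses [10]. Our update is instead a potential-based form of regret matching [17]. The potential behaves like the mixture of entropy and log-barrier used in [3, 6, 7]. We take the truncation to well-estimated edges from Li and Tsuchiya [6]. From Zhang [7] we take the idea of obtaining second-order bias from a lower transition estimate and a batch split in two. To our knowledge, the treatment of uncovered states in (5) and the variance bound of Lemma A.8 are new.

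## 2 Preliminaries

We fold the step into the state, so there are $HS$ states $x=(h,s)$. We call $e=(x,a)$ a *pair*, and $(e,y)$ an *edge* if $y$ is a state of the next step. Episodes start at $x_1$ and follow an unknown transition function $p$. After $H$ steps they end in a terminal state $\bot$, where every value function is zero.

**Learner-environment interaction.** An oblivious adversary fixes cost functions $c^k$ with values in $[0,1]$ and delays $d^k\ge0$. In episode $k$ the learner deploys a policy $\pi^k$. At the end of episode $k+d^k$ it receives the index $k$, the trajectory and the costs along it. It learns nothing about the episode earlier.

**Occupancy measure.** For a nonnegative kernel $p'$, write $p'V(e)=\sum_yp'(y|e)V(y)$. The occupancy measure $q^{\pi,p'}$ is defined by $q(x_1)=1$, $q(x,a)=q(x)\pi(a|x)$ and $q(y)=\sum_eq(e)p'(y|e)$. Viewing a function of states as a function of pairs, we have
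$$\langle q^{\pi,p'},\,p'V-V\rangle=-V(x_1)\quad\text{for every }V.\tag{1}$$

**Regret.** Let $q^\pi=q^{\pi,p}$, and let $q^\star$ belong to the best fixed policy in hindsight. The regret is $R_K=\sum_k\langle q^{\pi^k}-q^\star,c^k\rangle$.

**Confidence set.** Let $\iota=C\log(HSAK)$ for a sufficiently large absolute constant $C$. Given visit counts $N(e)$ and $N(e,y)$, put $\epsilon(e,y)=15\sqrt{\iota/N(e,y)}$. An edge is *active* if $\epsilon(e,y)\le1/H$. On active edges define
$$\underline p(y|e)=\Bigl(1-\frac{\epsilon(e,y)}3\Bigr)\frac{N(e,y)}{N(e)},\qquad \tilde p(y|e)=p(y|e),$$
and set both to zero elsewhere.

The empirical Bernstein bound, as in [9, Lemma 2], says the following. With probability $1-1/K$, every empirical transition probability $\hat p$ based on $N\le K$ samples satisfies $|p-\hat p|\le4\sqrt{\hat p\iota/N}+10\iota/N$. On active edges this is a relative error of at most $\epsilon/3$, so
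$$\underline p\le\tilde p\le(1+\epsilon)\underline p .\tag{2}$$
For a given policy, let $l,q,u$ be its occupancy measures under these three kernels, in order. The learner can compute $l$ and $u$, and (2) gives $l\le q\le u\le3l$.

**Additional notation.** Products of vectors are entrywise. The symbol $\lesssim$ hides absolute constants that do not depend on $C$, and $\widetilde O$ also hides logarithms.

**Simplifying assumptions.** We assume that $H,S,A\ge2$, and that the learner knows $K$ and a bound $D\ge\sum_kd^k$. Let $m$ be the power of two in $[2SA,4SA)$. We assume that $m$ divides $K$, since leftover episodes cost at most $Hm$.

## 3 Delayed Combination Lock

A delayed cost holds up one update. A delayed trajectory can hold up $H$ discoveries in sequence, because each is needed to make the next.

**Theorem 3.1.** *Suppose that the first $Hd$ episodes have delay $d\ge1$. For every algorithm there is a deterministic MDP with fixed, known costs on which*
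$$\mathbb E[R_K]\gtrsim\min\{HK,\ H^2d/\log(2d)\}.$$
*In particular, for $D\ge H$, delays of total at most $D$ can force $\mathbb E[R_K]\gtrsim\min\{HK,\ H^{3/2}\sqrt D/\log(2D)\}$.*

*Proof.* There are two states, alive and dead. Let $L=\lfloor H/2\rfloor$, and draw a code uniformly from $\{1,2\}^L$. At step $h\le L$ the agent stays alive only if it plays the $h$-th symbol. Each later step costs $1$ if the agent is dead, and all other costs are zero. An episode that dies thus has regret at least $H/2$.

Group the episodes into rounds of $d$. After each round, reveal the code up to the deepest position tried so far by an episode that was still alive. This determines all the feedback available during the next round, and the rest of the code remains uniform.

An episode guesses $j$ new symbols with probability at most $2^{-j}$. So in one round the revealed prefix grows in expectation by at most $\sum_{j\ge0}\min\{1,d2^{-j}\}\le\log_2d+3$. Let $r=\lfloor L/(2\log_2d+6)\rfloor$. By Markov's inequality, with probability at least $1/2$ no episode of the first $r$ rounds survives. The expected regret is then at least $H\min\{K,rd\}/4$.

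If $r=0$, then $H\lesssim\log(2d)$, and it suffices that each episode of the first round dies with probability at least $1/2$. For the last claim, take $d=\lfloor\sqrt{D/H}\rfloor$ and give all later episodes delay zero. ∎

Take $S=A=2$, $K=Hd$, and $d$ a large power of $H$. The theorem then rules out every bound $\widetilde O(\mathrm{poly}(H,S,A)\sqrt K+H^{\alpha}\sqrt D)$ with $\alpha<3/2$.

## 4 Delayed UPO

Methods that optimize over occupancy measures need a transition model in order to act, and under delay that model is stale. Delayed UPO consults its model only when feedback arrives. In order of arrival, the visit counts grow as they would without delay.

**The actor.** The algorithm keeps a score $\theta(e)$ for each pair. It sets
$$w(e)=\frac{\phi(\theta(e))}{SA},\qquad \phi(z)=\frac1K+\begin{cases}\exp(z),&z\ge0,\\ 1/(1-z),&z<0,\end{cases}\tag{3}$$
and plays $\pi(a|x)=w(x,a)/w(x)$, where $w(x)=\sum_aw(x,a)$. The weights are never normalized, and they need not form an occupancy measure.

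**The critic.** Consider a batch of $n$ episodes, with $n$ even, all played with weights $w$. Call a state *covered* if $w(x)\le108\,l(x)$, and let $\mathcal C$ be the set of pairs at covered states. For a cost vector $r$, evaluate $\pi$ in the lower model, stopping at uncovered states:
$$Q[r]=r+\underline pV[r],\qquad V[r](x)=\mathbb I\{x\text{ is covered}\}\sum_a\pi(a|x)Q[r](x,a).$$
Let $\mathrm{Adv}[r]$ equal $Q[r]-V[r]$ on $\mathcal C$ and zero elsewhere. All three maps are linear.

Shift the costs to $\ell^i=1+c^i\in[1,2]$, which does not change the regret. Let $\mathbb I^i(e)$ indicate that episode $i$ visits $e$ before crossing an inactive edge. Let $y^i(e)$ be the next state, replaced by $\bot$ if the edge to it is inactive. Split the batch into halves $I$ and $J$ by index, and for $e\in\mathcal C$ set
$$\begin{aligned}\hat\ell(e)&=\frac2n\sum_{i\in I}\frac{\mathbb I^i(e)\,\ell^i(e)}{u(e)+\gamma},\\ \hat r_{I,J}(e)&=\hat\ell(e)+\frac2n\sum_{j\in J}\frac{\mathbb I^j(e)}{u(e)}\Bigl(\ell^j(e)+V[\hat\ell](y^j(e))-Q[\hat\ell](e)\Bigr).\end{aligned}\tag{4}$$
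Both vectors are zero off $\mathcal C$. The first half gives a rough estimate, and the second half corrects its Bellman error. The critic returns
$$\hat g=\begin{cases}\mathrm{Adv}\bigl[\tfrac12(\hat r_{I,J}+\hat r_{J,I})\bigr]&\text{on }\mathcal C,\\[2pt] \tfrac13Q[\mathbf 1]&\text{off }\mathcal C.\end{cases}\tag{5}$$

The second case does the work of an exploration bonus. Sample-based estimates are too noisy at an uncovered state, so we give it the optimistic value zero. Because costs lie in $[1,2]$, the resulting error is at most a constant times $l\cdot Q[\mathbf 1]$. The update at that state contributes a negative term proportional to $w\cdot Q[\mathbf 1]$. Since $w>108\,l$ there, the negative term pays for the error.

> **Algorithm 1: Delayed UPO**
>
> 1. Set $\eta=\min\{(H(D+SAK))^{-1/2},\ (H^2S^3A^3\iota^3)^{-1}\}$, $\gamma=\eta H^2S^2A^2\iota^2$ and $d_0=1/(\eta H\iota)$. Start with $\theta=0$ and zero counts.
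> 2. Divide the episodes into consecutive blocks of length $m$. At the start of a block, compute $w$ and $\pi$ from $\theta$, and play $\pi$ throughout the block.
> 3. Group the episodes of each block, in order of arrival with ties broken by index, into batches of sizes $m/2,m/4,\dots,2,2$.
> 4. Discard any batch that is not complete within $d_0$ episodes of the start of its block.
> 5. When any other batch completes, compute $\hat g$ from its block's weights and the current counts. Set $\theta\leftarrow\theta-\eta n\hat g$, where $n$ is its size. Then add its trajectories to the counts.

Each batch requires only a constant number of dynamic programming passes.

**Theorem 4.1.** *For every delay sequence of total at most $D$, Delayed UPO ensures*
$$\mathbb E[R_K]=\widetilde O\bigl(H^{3/2}\sqrt{SAK+D}+H^4S^5A^4\bigr).$$

*Proof sketch.* The critic is optimistic, and its bias is of second order in the confidence widths. The actor pays $H/\eta$, plus quadratic terms weighted by $\phi'/(SA)\le\min\{w,\ SA\,w^2\}$.

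For the mean of $\hat g$ we use the weight $w$. The law of total variance then bounds the cost of delay by $\eta H^2D$.

For the noise we use the weight $SA\,w^2$. One sample affects the advantages at all earlier steps, which seems to cost an extra factor of $H$. However, a visit to one pair carries only logarithmic information about all the earlier actions together. Pinsker's inequality turns this into a noise cost of $\widetilde O(\eta H^2SAK)$. Appendix A gives the proof. ∎

## 5 Delayed UPO with Flow Correction

The lock concentrates its delays in a short period. When delays are spread evenly, one can do better than $H^{3/2}\sqrt D$. We first learn a coarse model $p_0$ in $H$ rounds. We then use it to cancel the part of each update that has the form $p_0V-V$. By (1), that part is nearly the same for all policies.

For a function $\nu$ on states, let $B\nu=p_0\nu-\nu$. Define
$$\Phi(\theta)=\frac1{SA}\sum_e\int_0^{\theta(e)}\phi(z)\,dz,\qquad \Psi(\theta)=\min_\nu\Bigl\{\Phi(\theta+B\nu)+\nu(x_1)+\frac{\|\nu\|_2^2}{2H^2S}\Bigr\}.\tag{6}$$
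The minimization is unconstrained and strongly convex.

> **Algorithm 2: Delayed UPO with Flow Correction**
>
> 1. For $h=1,\dots,H$, and for each pair $(x,a)$ of step $h$, play for $\lceil2H^9S^5\iota\rceil$ episodes a policy that maximizes the probability of reaching $x$ under $p_0$ and then takes $a$. After all pairs of step $h$, wait $d$ episodes, count these trajectories, and fix $p_0=\underline p$ at step $h$.
> 2. Set $b=m\lceil d/m\rceil$ and $\eta=\min\{(HSAK+dK)^{-1/2},\ (Hb\iota)^{-1},\ (H^2S^3A^3\iota^3)^{-1}\}$. Define $\gamma$ as in Algorithm 1.
> 3. Divide the remaining episodes into rounds of length $b$, and assign the rounds alternately to two copies of Step 4. Each copy starts from $\theta=0$ and the counts of Step 1.
> 4. Find the minimizer $\nu$ in (6), and play the round with $w=\phi(\theta+B\nu)/(SA)$. Before this copy's next round, process the episodes in consecutive batches of size $m$, as in Step 5 of Algorithm 1.

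**Theorem 5.1.** *If all delays are at most a known $d\ge1$, Algorithm 2 ensures*
$$\mathbb E[R_K]=\widetilde O\bigl(H^{3/2}\sqrt{SAK}+H\sqrt{dK}+H^2d+\mathrm{poly}(H,S,A)\bigr).$$

*Proof sketch.* After the correction, the mean update at covered pairs is essentially a one-step cost rather than an advantage. Its weighted second moment falls from $H^2$ to $H$. The warm-up and the cap $\eta\le1/(Hb\iota)$ each contribute $\widetilde O(H^2d)$ plus a polynomial in $H,S,A$. Appendix B gives the proof. ∎

Two known lower bounds complete the picture. Without delay, the regret is $\Omega(H^{3/2}\sqrt{SAK})$ if $S\ge6$, $K\ge HSA$ and $H$ is at least a constant multiple of $\log S$ [8]. With constant delay $d\le K$, it is $\Omega(H\sqrt{dK})$ [2]. Combining these with Theorems 3.1, 4.1 and 5.1 gives our main conclusion.

**Corollary 5.2.** *Under the conditions of [8], and for $K\ge\mathrm{poly}(H,S,A)$, the minimax expected regret is*

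- *$\widetilde\Theta\bigl(\min\{HK,\ H^{3/2}\sqrt{SAK+D}\}\bigr)$ over delay sequences of total at most $D$;*
- *$\widetilde\Theta\bigl(\min\{HK,\ H^{3/2}\sqrt{SAK}+H\sqrt{dK}+H^2d\}\bigr)$ for constant delay $d$.*

## 6 Conclusions and Future Work

Delayed trajectories raise the worst-case price of delay to $H^{3/2}\sqrt D$, with no dependence on the number of states or actions. A policy optimization method attains this price together with the optimal statistical rate.

Three questions remain. Our bounds hold in expectation, and high-probability versions are open. The additive polynomial terms are large, and we do not know whether they can be removed. Finally, we do not know whether $H\sqrt D+H^2d_{\max}$ is achievable for every delay sequence, which would unify our two upper bounds.

## Appendix A: Delayed UPO

The analysis of the actor uses the critic only through the following lemma, which is proved in Section A.5. Define
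$$\omega=\sum_{e,y}q^\pi(e)\,p(y|e)\min\{\epsilon(e,y)^2,\ H^{-2}\}.$$

**Lemma A.1 (Critic).** *Fix counts satisfying (2), weights $w\ge1/(SAK)$ and $\gamma\in(0,1]$. Run the critic on $n$ independent episodes of $\pi\propto w$, with average cost function $\bar c$. Let $g=\mathbb E\hat g$ and $\Gamma=\langle w,g\rangle$. Then $\Gamma\ge0$, $|g|\le2H$, and:*

1. *$\langle q^\pi-q^\star,\bar c\rangle\le\langle w-q^\star,g\rangle-\Gamma/2+\mathrm{err}$, where $\mathrm{err}=26H^3\omega+4H\sqrt{\gamma HSA\,\omega}$.*
2. *$\langle w,g^2\rangle\lesssim H^2+H\Gamma$.*
3. *$\mathbb E\|w(\hat g-g)\|_2^2\lesssim\iota H^2(n+SA)/n^2$, and always $\|w(\hat g-g)\|_2\lesssim\sqrt\iota\,H^2/\gamma$.*

### A.1 The good event

Number the batches that are not discarded $t=1,\dots,T$, in order of completion, with ties broken by block and then by position in the block. Batches that complete after episode $K$ are processed in the analysis only. Let $n_t$ be the size of batch $t$. Let $\theta_t,w_t$ be the scores and weights just before it is processed. It was played with weights $w_{\tau(t)}$ for some $\tau(t)\le t$.

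The delays are oblivious, so the batches, their order and $\tau$ are deterministic. Batches $1,\dots,t-1$ and their policies do not depend on the randomness of batch $t$. Given those batches, batch $t$ therefore consists of independent episodes of its policy. This justifies both the Bernstein bound behind (2) and the use of Lemma A.1.

Let $g_t$ be the conditional mean of $\hat g_t$, and put
$$\Gamma_t=\langle w_{\tau(t)},g_t\rangle,\qquad \xi_t=n_t(\hat g_t-g_t),\qquad \|v\|_t^2=\frac1{SA}\sum_e\phi'(\theta_{\tau(t)}(e))\,v(e)^2.$$

The *lifetime* of a batch is the interval of episodes from the start of its block to its completion. Let $\sigma_t$ be the total size of the kept batches whose lifetimes meet that of batch $t$. These include batches $\tau(t),\dots,t$. Write $\bar D=D+mK$.

Let $\kappa(z)=\max\{1,1-z\}$. Call step $t$ *regular* if (2) holds for its counts and, entrywise,
$$|\theta_t-\theta_{\tau(t')}|\le\tfrac14\kappa(\theta_{\tau(t')})\quad\text{whenever }\tau(t')\le t\le t'.\tag{7}$$
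Regularity of step $t$ is determined by the earlier batches. We analyze the *stopped* process, in which $\hat g_t$, $g_t$ and $\mathrm{err}_t$ are zero from the first irregular step on.

Suppose that step $j$ precedes the stop and $\tau(t)\le j\le t$. By (7), $\theta_j$ is close to both $\theta_{\tau(j)}$ and $\theta_{\tau(t)}$. Lemma A.6 then gives
$$\|\cdot\|_t\lesssim\|\cdot\|_j,\qquad \kappa(\theta_{\tau(j)})\le2\kappa(\theta_{\tau(t)}).\tag{8}$$

**Lemma A.2.** *With probability at least $1-2/K$, all steps are regular. Every step $t$ before the stop satisfies $|\theta_{t+1}-\theta_{\tau(t)}|\le\frac12\kappa(\theta_{\tau(t)})$.*

*Proof.* Fix $t$ and a pair, and consider the steps $j=\tau(t),\dots,t$. Their means move the score by at most $2\eta H\sigma_t\le6/\iota\le1/8$, by Lemma A.7.

Since $1/\kappa\le\phi$, inequality (8) gives
$$\frac{\eta|\xi_j|}{\kappa(\theta_{\tau(t)})}\le2\eta SA\,w_{\tau(j)}|\xi_j|.$$
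Apply Lemma A.1(3) with $n_j\le4SA$. Up to constants, these normalized increments are at most $\eta S^2A^2H^2\sqrt\iota/\gamma=\iota^{-3/2}$. Their conditional variances sum to at most a constant times $d_0\eta^2S^3A^3H^2\iota\le\iota^{-3}$.

Freedman's inequality [18] states that a martingale with increments bounded by $a$ and total conditional variance at most $v$ reaches $\pm z$ with probability at most $2\exp(-z^2/(2v+2az))$. For $z=1/8$ this is at most $2\exp(-\iota)$. A union bound over $t$ and pairs, together with the failure probability of (2), proves the first claim.

The same bounds show that a single step moves the score by at most $\kappa(\theta_{\tau(t)})/4$. With (7), this proves the second claim. ∎

### A.2 Proof of the Main Theorem

By Lemma A.7, discarded batches cost at most $4H\bar D/d_0=4\eta H^2\iota\bar D$. By Lemma A.2, batches from the stop onward cost at most $2H$ in expectation. By Lemma A.1(1), the remaining expected regret is at most
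$$\underbrace{\mathbb E\sum_tn_t\langle w_t-q^\star,g_t\rangle}_{\text{Reg}}+\underbrace{\mathbb E\sum_tn_t\langle w_{\tau(t)}-w_t,g_t\rangle}_{\text{Drift}}+\underbrace{\mathbb E\sum_tn_t\,\mathrm{err}_t}_{\text{Bias}}-\frac G2,$$
where $G=\mathbb E\sum_tn_t\Gamma_t$. Define
$$X=\mathbb E\sum_tn_t\sigma_t\|g_t\|_t^2,\qquad Y=\mathbb E\sum_t\|\xi_t\|_t^2 .$$

Since $\phi'\le\phi$, Lemmas A.1(2) and A.7 give $X\lesssim H^2\bar D+Hd_0G$. Since $\phi'\le\phi^2$ and $T\le(K/m)\log_2m$, Lemma A.1(3) gives
$$Y\lesssim SA\,\iota H^2\sum_t(n_t+SA)\lesssim\iota^2H^2SAK.$$
By Lemmas A.3 and A.4,
$$\text{Reg}+\text{Drift}\lesssim\frac{H\iota}\eta+\eta H^2\bar D+\eta\iota^3H^2SAK+\frac G\iota .$$
For large $C$, the last term is cancelled by $-G/2$. Adding the bound of Lemma A.5 and substituting $\eta$ proves Theorem 4.1. ∎

### A.3 Bounds on the Actor's Regret and Drift

**Lemma A.3.** $\text{Reg}\lesssim H\iota/\eta+\eta(X+Y)$.

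*Proof.* We have $\nabla\Phi(\theta_t)=w_t$. Taylor's theorem with Lemmas A.2 and A.6 gives
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le-\eta n_t\langle w_t,\hat g_t\rangle+O(\eta^2)\,\|n_t\hat g_t\|_t^2.$$
Sum over $t$, take expectations, and use $n_t\le\sigma_t$. Let $\bar\theta=\mathbb E\theta_{T+1}=-\eta\,\mathbb E\sum_tn_tg_t$. Since $\Phi$ is convex and $\Phi(0)=0$,
$$\eta\cdot\text{Reg}\le\langle q^\star,\bar\theta\rangle-\Phi(\bar\theta)+O(\eta^2)(X+Y).$$
Finally, $\|\bar\theta\|_\infty\le2\eta HK\le K$, so Lemma A.6(3) bounds $\langle q^\star,\bar\theta\rangle-\Phi(\bar\theta)$ by $O(H\iota)$. ∎

**Lemma A.4.** $\text{Drift}\lesssim\eta(X+\iota Y)$.

*Proof.* Let $Z_t=\sum_{j=\tau(t)}^{t-1}\xi_j$. By (7), Lemma A.6 and Cauchy–Schwarz, the $t$-th summand is at most a constant times
$$n_t\|\theta_t-\theta_{\tau(t)}\|_t\,\|g_t\|_t\le\eta\sum_{j=\tau(t)}^{t-1}n_tn_j\|g_j\|_t\|g_t\|_t+\eta n_t\|Z_t\|_t\|g_t\|_t .$$
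By (8), $\|g_j\|_t\|g_t\|_t\lesssim\|g_j\|_j^2+\|g_t\|_t^2$. The lifetimes of $j$ and $t$ meet, so the first term sums in expectation to $O(\eta X)$.

The second term is at most $\eta n_t\sigma_t\|g_t\|_t^2+\eta(n_t/\sigma_t)\|Z_t\|_t^2$. The norm $\|\cdot\|_t$ is determined before step $\tau(t)$. Orthogonality of martingale increments and (8) therefore give
$$\mathbb E\|Z_t\|_t^2\lesssim\sum_{j=\tau(t)}^{t-1}\mathbb E\|\xi_j\|_j^2.$$
If $\tau(t)\le j<t$, then $\sigma_t\ge n_j+\dots+n_t$. For fixed $j$, the sum of $n_t/\sigma_t$ over such $t$ is thus at most $\ln K$. This gives the term $O(\eta\iota Y)$. ∎

### A.4 Bound on the Bias

**Lemma A.5.** $\text{Bias}\le\eta H^2SAK+\widetilde O(H^4S^5A^4)$.

*Proof.* Given the earlier batches, batch $t$ raises $N(e,y)$ by $n_tq^\pi(e)p(y|e)$ in expectation, and never by more than $m$. Fix an edge. The increments that start below $m$ total at most $2m$. Each later increment $\delta$ from a count $N$ satisfies $\delta/N\le2\ln((N+\delta)/N)$. Hence
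$$\Sigma:=\mathbb E\sum_tn_t\omega_t\le HS^2A\,(2m+450\,\iota\ln K)=\widetilde O(HS^3A^2).$$
By Cauchy–Schwarz, $\text{Bias}\le26H^3\Sigma+4H\sqrt{\gamma HSAK\Sigma}$. The last term equals $4\sqrt{(\eta H^2SAK)(H^3S^2A^2\iota^2\Sigma)}$, and AM–GM finishes the proof. ∎

### A.5 Analysis of the Critic (Proof of Lemma A.1)

Let $\ell=1+\bar c$. On $\mathcal C$, put $\rho=q/u\in[1/3,1]$ and $\rho_\gamma=q/(u+\gamma)$. These vectors, and $r_1,r_2,\bar r$ below, are set to zero off $\mathcal C$. Write $\|f\|_q^2=\sum_{e\in\mathcal C}q(e)f(e)^2$.

Let $\underline{\mathbb E}$ denote expectation over a trajectory of $\pi$ under $\underline p$, which stops with the missing probability. For $r\ge0$ supported on $\mathcal C$, we have $Q[r](e)\le\underline{\mathbb E}[\sum_hr(e_h)\mid e\text{ is visited}]$. Also, $\underline{\mathbb E}(\sum_hr(e_h))^2\le H\|r\|_q^2$. With Jensen's inequality and $q\le3l$, these give
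$$\sum_{x\text{ at step }h}l(x)V[r](x)\le\langle l,r\rangle\quad\text{for each }h,\tag{9}$$
$$\sum_xq(x)V[r](x)^2\le\|Q[r]\|_q^2\le4H^2\|r\|_q^2.\tag{10}$$

**The mean.** The mean of (4) is linear in the average costs of the two halves. Averaging over both orders, the mean of $\frac12(\hat r_{I,J}+\hat r_{J,I})$ is $\bar r=\rho_\gamma\ell+\rho r_1$, where on $\mathcal C$
$$r_1=\ell+\tilde pV[\rho_\gamma\ell]-Q[\rho_\gamma\ell]=(1-\rho_\gamma)\ell+(\tilde p-\underline p)V[\rho_\gamma\ell]\ge0.$$
Let $\bar Q=Q[\bar r]$ and $\bar V=V[\bar r]$, so that $g=\bar Q-\bar V$ on $\mathcal C$. The remaining Bellman error on $\mathcal C$ is
$$r_2=\ell+\tilde p\bar V-\bar Q=(1-\rho)r_1+(\tilde p-\underline p)V[\rho r_1]\ge0.$$
By backward induction,
$$0\le\underline p\bar V\le\bar Q\le\ell+\tilde p\bar V\le2H\quad\text{on }\mathcal C.\tag{11}$$

Using (11) and $\tilde p\le(1+1/H)\underline p$, another backward induction gives $\ell+\tilde p\bar V\le2(1+1/H)^{H-h}Q[\mathbf 1]$ at every pair of step $h$. In the other direction, $\bar r\ge\rho\ell\ge1/3$ on $\mathcal C$, so $\bar V\ge V[\mathbf 1]/3$. Therefore
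$$0\le g\le\ell+\tilde p\bar V\le18g\quad\text{and}\quad g\le H\qquad\text{off }\mathcal C.\tag{12}$$
Hence $|g|\le2H$ everywhere. Advantages average to zero under $\pi\propto w$, so $\Gamma=\sum_{e\notin\mathcal C}w(e)g(e)\ge0$.

**Part 1.** By (11) and (12), $g\le\ell+p\bar V-\bar V$ at every pair. So (1) gives
$$\langle q^\star,g\rangle\le\langle q^\star,\ell\rangle-\bar V(x_1).$$
Off $\mathcal C$ we have $q\le3l\le w/36$. Applying (1) to $\tilde p$, and then (12),
$$\langle q,\ell\rangle-\bar V(x_1)=\langle q,r_2\rangle+\sum_{e\notin\mathcal C}q(e)(\ell+\tilde p\bar V)(e)\le\langle q,r_2\rangle+\Gamma/2.$$
An episode crosses an inactive edge with probability at most $H^2\omega$, so $\langle q^\pi-q,\ell\rangle\le2H^3\omega$. Combining the three inequalities,
$$\langle q^\pi-q^\star,\bar c\rangle\le\langle w-q^\star,g\rangle-\Gamma/2+2H^3\omega+\langle q,r_2\rangle.$$

It remains to bound $\langle q,r_2\rangle$. Let $W\le1$ be the sum of $\epsilon$ over the edges of a trajectory under $\underline p$. Then $\underline{\mathbb E}W^2\le H\omega$. Since $\exp(W)-1\le2W$,
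$$u(e)-l(e)\le2\,\underline{\mathbb E}[W\,\mathbb I\{e\text{ is visited}\}].$$
Now $q(1-\rho)^2\le(u-l)^2/l$, so Cauchy–Schwarz gives $\|1-\rho\|_q\le2H\sqrt\omega$.

Next, $1-\rho_\gamma\le1-\rho+\gamma/(u+\gamma)$, $\ q\gamma^2/(u+\gamma)^2\le\gamma/4$ and $V[\rho_\gamma\ell]\le2H$. Together with $\tilde p-\underline p\le\epsilon\underline p$, these yield
$$\|r_1\|_q\le6H\sqrt\omega+\sqrt{\gamma HSA}.$$
Finally, by Cauchy–Schwarz and (10),
$$\langle q,r_2\rangle\le\|1-\rho\|_q\|r_1\|_q+\Bigl(\omega\sum_yq(y)V[\rho r_1](y)^2\Bigr)^{1/2}\le4H\sqrt\omega\,\|r_1\|_q.$$
This proves Part 1.

**Part 2.** By (12), the pairs off $\mathcal C$ contribute at most $H\Gamma$. On $\mathcal C$ we have $w\le108q$, and (11) gives $\bar Q^2\le\tilde p(\bar V^2)+8H$. Since $\bar V$ vanishes at uncovered states,
$$\sum_{e\in\mathcal C}qg^2=\sum_{e\in\mathcal C}q\bar Q^2-\sum_xq\bar V^2\le8H^2+\langle q,\tilde p(\bar V^2)-\bar V^2\rangle\le8H^2,$$
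where the last step is (1).

**Part 3.** Off $\mathcal C$ we have $\hat g=g$. By symmetry, it suffices to consider $U=w\,\mathrm{Adv}[\hat r_{I,J}]$. Write $\hat V=V[\hat\ell]$ and $\hat Q=Q[\hat\ell]$. Both lie in $[0,2H/\gamma]$, so $\langle u,|\hat r_{I,J}|\rangle\le6H^2/\gamma$. Lemma A.8 now gives the pathwise bound. For the variance, we condition on the half $I$ and bound the two resulting terms.

*Variance of the conditional mean.* Up to a deterministic vector, $\mathbb E[\hat r_{I,J}\mid I]$ is the average over $i\in I$ of the independent nonnegative vectors
$$(1-\rho)\lambda^i+\rho(\tilde p-\underline p)V[\lambda^i],\qquad\text{where }\lambda^i=\frac{\mathbb I^i\ell^i}{u+\gamma}\text{ on }\mathcal C.$$
By (9), the inner product of such a vector with $u$ is at most $\langle u,\lambda^i\rangle+3\langle l,\lambda^i\rangle\le8H$. So Lemma A.8 bounds the variance of $\mathbb E[U\mid I]$ by $O(\iota H^2/n)$.

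*Conditional variance.* Given $I$, the vector $U$ is a fixed vector plus an average of $n/2$ independent terms. Let $\alpha_e$ be as in Lemma A.8. The term of episode $j$ is
$$\sum_{e\in\mathcal C}\mathbb I^j(e)\bigl(z(e)+M(e)\bigr)\alpha_e,$$
where
$$z=\ell^j-\hat\ell+(\tilde p-\underline p)\hat V,\qquad M(e)=\hat V(y^j(e))-\tilde p\hat V(e).$$

At most $H$ indicators are nonzero, so the part with $z$ has second moment $O(\iota H\|z\|_q^2)$. Since $0\le(\tilde p-\underline p)\hat V\le\hat Q/H$, inequality (10) gives $\|z\|_q\le2\sqrt H+3\|\hat\ell\|_q$.

The part with $M$ is a martingale along the episode. Its second moment is at most $O(\iota)$ times
$$\sum_{e\in\mathcal C}q\,\bigl(\tilde p(\hat V^2)-(\tilde p\hat V)^2\bigr)\le\sum_{e\in\mathcal C}q\,\bigl(\hat Q^2-(\hat Q-\hat\ell)^2\bigr)\le2\|\hat\ell\|_q\|\hat Q\|_q\le4H\|\hat\ell\|_q^2 .$$
The first inequality uses $\langle q,\tilde p(\hat V^2)\rangle\le\sum_xq\hat V^2\le\|\hat Q\|_q^2$ and $\tilde p\hat V\ge\hat Q-\hat\ell\ge0$.

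Lastly, $\mathbb E\hat\ell(e)^2\le4(q^2+2q/n)/u^2$, so $\mathbb E\|\hat\ell\|_q^2\le4H+8HSA/n$. The expected conditional variance is therefore $O(\iota H^2(1+SA/n)/n)$. ∎

### A.6 Auxiliary lemmas

**Lemma A.6.**

1. *We have $\phi'\le\min\{\phi,\phi^2\}$ and $1/\kappa\le\phi$, and $\kappa$ is 1-Lipschitz.*
2. *If $|z'-z|\le\kappa(z)/2$, then $|\ln\phi'(z')-\ln\phi'(z)|\le2$.*
3. *For every $\theta$, $\ \langle q^\star,\theta\rangle-\Phi(\theta)\le H\ln(SAK)+H+2H\|\theta\|_\infty/K$.*

*Proof.* Part 1 is immediate from (3). For Part 2, note that $|(\ln\phi')'|\le2/\kappa$ away from zero, and that $\kappa\ge\kappa(z)/2$ between $z$ and $z'$.

For Part 3, a pair with score $z\ge0$ contributes at most
$$q^\star(e)z-\frac{\exp(z)-1}{SA}\le q^\star(e)\ln(SA)+\frac1{SA}.$$
A pair with score $z<0$ contributes at most
$$\frac{\ln(1+|z|)+|z|/K}{SA}\le\frac{\ln K+2|z|/K}{SA}.$$
Sum over the $HSA$ pairs. ∎

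**Lemma A.7.** *The discarded batches contain at most $4\bar D/d_0$ episodes. Moreover, $\sigma_t\le3d_0$ and $\sum_tn_t\sigma_t\le10\bar D$.*

*Proof.* Consider any batch, of size $n$ and with a lifetime of length $L$. If it is not the last of its block, the next batch has at least $n/2$ episodes, each with $d^k+m\ge L$. If it is the last, then $n=2$ and one of its own episodes has $d^k+m\ge L$. So $nL$ sums over all batches to at most $4\bar D$. This gives the first claim.

If the lifetimes of two kept batches meet, their blocks start within $d_0$ episodes of each other. Hence $\sigma_t\le2d_0+m\le3d_0$.

When two lifetimes meet, one contains the start of the other. The blocks that start inside a lifetime of length $L$ hold at most $L+m$ episodes. So $\sum_tn_t\sigma_t\le2(4\bar D+mK)\le10\bar D$. ∎

**Lemma A.8.** *For $e\in\mathcal C$, let $\alpha_e=w\,\mathrm{Adv}[\mathbf 1_e/u(e)]$. Then $\|\alpha_e\|_2^2\lesssim\iota$. By linearity, $\|w\,\mathrm{Adv}[r]\|_2\lesssim\sqrt\iota\,\langle u,|r|\rangle$ for every $r$ supported on $\mathcal C$.*

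*Proof.* Let $Q,V$ be the values of the cost $\mathbf 1_e/u(e)$. The function $\chi(z)=(1+z)\ln(1+z)$ is convex and nonnegative on $[0,\infty)$, with $\chi(0)=0$. For a covered state $x$, define
$$\delta(x)=\sum_a\pi(a|x)\chi(Q(x,a))-\chi(V(x)).$$
At every pair other than $e$ we have $Q=\underline pV$, and hence $\chi(Q)\le\underline p\,\chi(V)$. Telescoping with (1),
$$\sum_{x\text{ covered}}l(x)\delta(x)\le l(e)\,\chi(1/u(e))\le2\ln(1+1/u(e))\lesssim\iota,$$
because $u(e)\ge w(e)/108\ge1/(108SAK)$.

Now $\delta(x)=(1+V(x))\,\mathrm{KL}(\pi'\,\|\,\pi(\cdot|x))$, where $\pi'(a)=\pi(a|x)(1+Q(x,a))/(1+V(x))$. By Pinsker's inequality,
$$\Bigl(\sum_a\pi(a|x)\,|Q(x,a)-V(x)|\Bigr)^2\le2(1+V(x))\,\delta(x).$$
By (9), $l(x)(1+V(x))\le2$. Therefore
$$\sum_al(x,a)^2\,(Q(x,a)-V(x))^2\le4\,l(x)\delta(x).$$
Sum over covered states and use $w\le108\,l$. ∎

## Appendix B: Delayed UPO with Flow Correction

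We may assume that $K\ge H^2S$ and that the warm-up finishes, since otherwise the trivial bound $HK$ suffices. The warm-up and any incomplete last round cost $\widetilde O(H^2d+\mathrm{poly}(H,S,A))$. Since $b\ge d$, each copy has all its feedback before its next round. It therefore suffices to analyze one copy.

### B.1 The good event

Let $\mu(e)=1-\sum_yp_0(y|e)$ be the mass missing from $p_0$.

**Lemma B.1.** *With probability $1-O(1/K)$, we have $p_0\le p$ and $\langle q^\pi,\mu\rangle\lesssim1/(HS)$ for every policy $\pi$.*

*Proof.* The first claim follows from (2). Suppose that some policy reaches $x$ under $p_0$ with probability at least $1/(H^3S^2)$. The warm-up policies for $x$ reach it at least that often under $p$. By a Chernoff bound and a union bound, every pair $e$ at such a state has $N(e)\ge H^6S^3\iota$. Summing over inactive and active edges,
$$\mu(e)\le\frac{225H^2S\iota}{N(e)}+5\sqrt{\frac{S\iota}{N(e)}}\lesssim\frac1{H^3S}.$$
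Under $p_0$ and any policy, the other states have total occupancy at most $1/(H^2S)$. Hence $\langle q^{\pi,p_0},\mu\rangle\lesssim1/(H^2S)$. This quantity also bounds the mass of $q^\pi-q^{\pi,p_0}\ge0$ at each step. Summing over the $H$ steps proves the second claim. ∎

We proceed on this event. Within a round, let $\vartheta=\theta+B\nu$ be the scores used to play, and put
$$\|f\|^2=\frac1{SA}\sum_e\phi'(\vartheta(e))f(e)^2.$$
Define $g_t,\Gamma_t,\xi_t$ as in Appendix A. Stop the process before a batch if (2) fails, or if the noise $\eta\sum\xi_t$ accumulated in the current round exceeds $\kappa(\vartheta)/8$ in absolute value at some pair.

Since $b\le1/(\eta H\iota)$, the increment and variance bounds in the proof of Lemma A.2 apply. So the process stops with probability $O(1/K)$, at an expected cost of $O(H)$. In the stopped process, the noise of a round never exceeds $\kappa(\vartheta)/4$.

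### B.2 Proof of the Main Theorem

Let $\bar V_t$ be the value function of Section A.5 for batch $t$, set to zero after the stop. Define $f_t=g_t-B\bar V_t$.

**The corrected update.** Active edges remain active, so $p_0\le\tilde p\le(1+1/H)\underline p$.

- On $\mathcal C$ we have $f_t=\bar Q_t-p_0\bar V_t$. By (11), $-2\le f_t\le2+2H\mu$.
- Off $\mathcal C$ we have $f_t=g_t-p_0\bar V_t$. By (12), $|f_t|\le18g_t$.

In both cases $|f_t|\le2H$. Using $w\le108q^\pi$ on $\mathcal C$ and Lemma B.1,
$$\|f_t\|^2\le\langle w,f_t^2\rangle\lesssim H+H\Gamma_t.\tag{13}$$

**One round.** Suppose that the round moves $\theta$ to $\theta'$, and let sums range over its batches. We bound $\Psi(\theta')$ by evaluating (6) at $\nu+v$, where $v=\eta\sum_tm\bar V_t$. The argument of $\Phi$ moves by
$$\Delta=-\eta\sum_t(mf_t+\xi_t),\qquad |\Delta|\le2\eta Hb+\kappa(\vartheta)/4\le\kappa(\vartheta)/2.$$
The optimality of $\nu$ gives $\langle w,Bv\rangle+v(x_1)+\langle\nu,v\rangle/(H^2S)=0$. So Taylor's theorem and Lemma A.6 yield
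$$\Psi(\theta')-\Psi(\theta)\le\langle w,\theta'-\theta\rangle+O(1)\|\Delta\|^2+\frac{\|v\|_2^2}{2H^2S}.$$
Since $|v|\le2\eta Hb$ on $HS$ states, the last term is at most $2\eta^2Hb^2$. By (13), orthogonality of the $\xi_t$ and Lemma A.1(3),
$$\mathbb E\|\Delta\|^2\lesssim\eta^2Hb^2+\eta^2Hb\;\mathbb E\sum_tm\Gamma_t+\eta^2\iota H^2SA\,b.$$

**Summing the rounds.** From here on, sums range over all batches of the copy. Let $G=\mathbb E\sum_tm\Gamma_t$, and let $\bar\theta=-\eta\,\mathbb E\sum_tmg_t$ be the mean of the final scores. The function $\Psi$ is convex, $\Psi(0)\le0$, and $\eta Hb\le1/\iota$. So for large $C$,
$$\Psi(\bar\theta)\le-\frac{\eta G}2+O(\eta^2)\,(HbK+\iota H^2SAK).\tag{14}$$

**The comparator.** For every $\nu$, identity (1) gives
$$\langle q^\star,\bar\theta\rangle=\langle q^\star,\bar\theta+B\nu\rangle+\nu(x_1)+\langle q^\star,(p-p_0)\nu\rangle.$$
Apply Lemma A.6(3) to the first term, using $\|\bar\theta+B\nu\|_\infty\le K+2\|\nu\|_2$. Apply Lemma B.1 to the last term. Since $K\ge H^2S$, we obtain
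$$\langle q^\star,\bar\theta\rangle\le\Phi(\bar\theta+B\nu)+\nu(x_1)+O(H\iota)+O\Bigl(\frac{\|\nu\|_2}{HS}\Bigr).$$
By AM–GM, the last term is at most $\|\nu\|_2^2/(2H^2S)+O(1)$. Minimizing over $\nu$ gives $\langle q^\star,\bar\theta\rangle\le\Psi(\bar\theta)+O(H\iota)$.

By Lemma A.1(1), the expected regret of the copy is at most
$$\frac{\langle q^\star,\bar\theta\rangle}\eta+\frac G2+\text{Bias}+O(H).$$
Lemma A.5 applies without change. With (14), the bound becomes
$$\widetilde O\Bigl(\frac H\eta+\eta HbK+\eta H^2SAK+H^4S^5A^4\Bigr).$$
Substituting $\eta$ and $b\le d+4SA$ proves Theorem 5.1. ∎
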